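# Learning Separated Spherical Gaussian Mixtures: the Sharp Threshold for Sample-Optimality and the Exact Exponent Below It

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of every parameter of a mixture of $k$ spherical Gaussians in $\mathbb R^d$. The weights are unknown and at least $w$, the variances are unknown, and the means are $\Delta$ standard deviations apart. Kwon and Caramanis (2020) showed that $\tilde O(d/(w\epsilon^2)+kd/w^2)$ samples suffice when $\Delta$ is a large multiple of $\sqrt{\log(\rho_\sigma/w)}$, where $\rho_\sigma$ is the ratio of the extreme standard deviations. We show that for all $\Delta\ge(2+o(1))\sqrt{\log k}$, all $\epsilon$ and all $\rho_\sigma$,
$$\tilde O\left(\frac d{\epsilon^2}\left(\frac1w+\frac{e^{-(\Delta-\sqrt{2\log k})^2/2}}{w^2}\right)\right)$$
samples suffice. This is tight up to logarithmic factors when $d\ge 9\log^3k$ and $w\ge k^{-O(1)}$. The sample complexity of labeled data is therefore attainable above $\sqrt{2\log k}+\sqrt{2\log(1/w)}$, and at no fixed fraction of this separation. We also show that the Expectation-Maximization (EM) algorithm contracts locally just above the same threshold, and can be polynomially slow below it.

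## 1 Introduction

A spherical Gaussian mixture is a density $G^*=\sum_{j=1}^k\pi_j^*\,\mathcal N(\mu_j^*,{\sigma_j^*}^2I_d)$. From unlabeled samples we want estimates that satisfy, after relabeling,
$$|\pi_j-\pi_j^*|\le\epsilon\pi_j^*,\qquad\|\mu_j-\mu_j^*\|\le\epsilon\sigma_j^*,\qquad|\sigma_j-\sigma_j^*|\le\epsilon\sigma_j^*/\sqrt d\qquad\text{for all }j.\tag{1}$$
We assume that $\pi_j^*\ge w$ and that the mixture is *$\Delta$-separated*: $\|\mu_i^*-\mu_j^*\|\ge\Delta(\sigma_i^*\vee\sigma_j^*)$ for $i\ne j$. Even with labels, this task needs $\Omega(d/(w\epsilon^2))$ samples.

Regev and Vijayaraghavan (2017) identified $\sqrt{\log k}$ as the order of separation at which polynomially many samples suffice. Kwon and Caramanis (2020) obtained the bound $\tilde O(d/(w\epsilon^2)+kd/w^2)$ by running EM from a density estimate. Their theorem requires $\Delta\ge C\sqrt{\log(\rho_\sigma/w)}$ with $C>128$, where $\rho_\sigma=\max_j\sigma_j^*/\min_j\sigma_j^*$. For equal weights it matches the labeled rate when $\epsilon\lesssim1/k$.

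These results do not say at which separation the labeled rate is lost, or what replaces it. We answer both questions.

**Main Contributions.**

- We determine the sample complexity as a function of the separation, for $\Delta\ge(2+o(1))\sqrt{\log k}$ (Theorems 4 and 5). It is $\tilde\Theta(\Gamma d/(w\epsilon^2))$, where
$$\Gamma=1+\frac\kappa w,\qquad\kappa=\exp\left(-\tfrac12\big(\Delta-\sqrt{2\log k}\big)^2\right).\tag{2}$$
The upper bound holds for all $d$, $w$ and $\epsilon$. It has no $kd/w^2$ term and does not involve $\rho_\sigma$. The lower bound holds for $d\ge9\log^3k$ and $w\ge k^{-O(1)}$.

- It follows that $\Delta^*=\sqrt{2\log k}+\sqrt{2\log(1/w)}$ is a sharp threshold for the labeled rate. For equal weights and $\Delta=\sqrt{\alpha\log k}$, the sample complexity is
$$\tilde\Theta\big(kd/\epsilon^2\big)\ \text{ if }\alpha\ge8,\qquad\quad\tilde\Theta\big(k^{1+\sqrt{2\alpha}-\alpha/2}\,d/\epsilon^2\big)\ \text{ if }4<\alpha<8.$$
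For example, $\alpha=9/2$ gives $k^{7/4}d/\epsilon^2$.

- We show that EM with unknown weights and variances contracts locally at separation $(1+o(1))\Delta^*$. It then reaches accuracy $\epsilon$ with $O((d+\log k)/(w\epsilon^2))$ samples (Theorems 1 and 2). At any fixed fraction of $\Delta^*$, its local rate can be as slow as $1-k^{-\Omega(1)}$ (Proposition 3).

### 1.1 Prior Art

**Sample Complexity under Separation.** The two papers above are the closest to ours. Both treat the separation up to constant factors, which does not determine the exponent of $k$. Qiao et al. (2022) show that less separation suffices for polynomial learnability in low dimension. Nguyen et al. (2026) give rates with explicit dependence on a small separation, with constants that depend on $k$.

**Iterative Algorithms.** Balakrishnan et al. (2017) developed the population-then-sample analysis of EM. Yan et al. (2017) and Zhao et al. (2020) applied it to $k$ components. Since Kwon and Caramanis (2020), Segol and Nadler (2021) have enlarged the basin of attraction for known weights and identity covariances. Bing et al. (2025) obtained near-optimal rates without sample splitting, for unknown weights and an unknown common covariance. These later results need an initializer and a separation of at least a sufficiently large multiple of $\sqrt{\log(1/w)}$.

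**Efficient Algorithms.** Liu and Li (2022) learn identity-covariance mixtures in polynomial time at separation $\log^{1/2+c}(k/w)$. Like Kwon and Caramanis, we study the number of samples, and our global estimator is not computationally efficient.

**Distribution Learning and Stability.** Ashtiani et al. (2018) give near-optimal bounds for learning Gaussian mixtures in total variation. Zhang and Meilă (2023) convert total variation bounds into explicit parameter bounds, with a residual term that depends on the separation. Our Lemma 8 gives an inequality with no residual term.

**Borrowed Tools.** We use the relation between mutual information and mean squared error of Guo et al. (2005). The use of Gaussian isoperimetry to amplify a decoding probability follows Tillich and Zémor (2004). Our estimator is a multi-round minimum-distance estimator in the tradition of Yatracos (1985). Its tests are orthogonal to nuisance scores, as in Neyman (1959). Its candidates are described by sample points and a few bits, as in Ashtiani et al. (2018). The lower bound rests on a computation familiar from the random energy model (Derrida, 1981).

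### 1.2 A Roadmap and Proof Outline

**Where $\Gamma$ Comes From.** Enclose one component in a polytope with a face at $\sqrt{2\log k}$ standard deviations in the direction of each other mean. The polytope holds most of that component and at most a $\kappa$ fraction of every other one. So a signal of mass $w$ is observed within a total mass of at most $w+\kappa=\Gamma w$. A component surrounded by $k-1$ others in nearly orthogonal directions shows that this loss is real.

**Analysis of EM.** Above $\Delta^*$, the total overlap of a component with the others is small compared with its own weight. Hölder's inequality turns this into a contraction.

**Stability Below the Threshold.** Below $\Delta^*$ a component may be buried under the others. Nevertheless, down to $2\sqrt{\log k}$ there are disjoint sets that each capture most of one component. This prevents the errors of different components from cancelling in $L^1$.

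**Learning without Initialization.** Testing all components at once costs a union bound over $kd$ parameters. We instead halve, in each round, the weight of the components on which the surviving candidates disagree. The tests of a round depend only on these disputed components. They are insensitive, to first order, to errors in the rest.

## 2 Preliminaries and Notation

Write $L=\log k$ and $\ell=\log(1/w)$. Since $w\le1/k$, we have $\ell\ge L$. Let $\mathcal M(\Delta,w)$ be the class of $\Delta$-separated mixtures with $k$ components and weights at least $w$. The learner knows $k$, $\Delta$ and $w$. Always $\epsilon\in(0,1)$ and $\delta\in(0,1/2)$.

The letters $c,C$ denote positive universal constants that may change from line to line. We assume throughout that $k\ge k_0$, a universal constant chosen after all the others. Our upper bounds use $k$ only as a bound on the known number of components. They therefore apply to smaller mixtures after replacing $k$ by $k_0$ and $w$ by $w\wedge k_0^{-1}$.

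A *component* is a function $g=\pi\phi$, where $\pi>0$ and $\phi$ is the density of $\mathcal N(\mu,\sigma^2I_d)$. We write $\phi(E)=\int_E\phi$. The *score vector* of $g$ is
$$s(x)=\Big(1,\ z,\ \frac{\|z\|^2-d}{\sqrt{2d}}\Big)\in\mathbb R^{d+2},\qquad z=\frac{x-\mu}\sigma .$$
Its coordinates are orthonormal in $L^2(\phi)$. We compare components by
$$D(g,g')=\max\left\{\frac{|\pi'-\pi|}\pi,\frac{\|\mu'-\mu\|}\sigma,\frac{\sqrt d\,|\sigma'-\sigma|}\sigma\right\},\qquad\varrho(g,g')=\frac{\|g-g'\|_1}{\pi\vee\pi'}.$$
Lemma 11 shows that $\varrho\asymp1\wedge D$. For mixtures, $D(G,G')$ is the largest componentwise distance under the best relabeling. Thus (1) says $D(G^*,G)\le\epsilon$.

One step of population EM maps $G=\sum_jg_j$ to $G^+$ as follows, with $X\sim G^*$:
$$\text{(E-step)}\quad\gamma_i=\frac{g_i}G,\qquad\quad\text{(M-step)}\quad\pi_i^+=\mathbb E\gamma_i,\quad\mu_i^+=\frac{\mathbb E[\gamma_iX]}{\mathbb E\gamma_i},\quad{\sigma_i^+}^2=\frac{\mathbb E[\gamma_i\|X-\mu_i^+\|^2]}{d\,\mathbb E\gamma_i}.$$
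Sample-splitting EM replaces $\mathbb E$ by the average over a fresh batch in each step.

## 3 Convergence Analysis of the EM Algorithm

### 3.1 Analysis of Population EM

Our separation condition exceeds $\Delta^*$ only by a lower-order term:
$$\Delta\ge\sqrt{2\log(k\ell^3)}+\sqrt{2\log(\ell^3/w)}.\tag{3}$$

**Theorem 1.** *There is a universal $c_0>0$ such that the following holds. If $G^*\in\mathcal M(\Delta,w)$, condition (3) holds and $D(G^*,G)\le c_0/\ell$, then*
$$D(G^*,G^+)\le\frac C\ell\,D(G^*,G)\le\frac12D(G^*,G).$$

For equal weights, (3) reads $\Delta^2\ge8\log k+24\log\log k$. The neighborhood is smaller than those known under large separation, but Section 4 reaches it with $\tilde O(d/w)$ samples.

### 3.2 Finite-Sample EM Analysis

**Theorem 2.** *Under the assumptions of Theorem 1, sample-splitting EM started at $G$, with suitable batch sizes, achieves (1) with probability at least $1-\delta$. It uses $O(\log(2/\epsilon))$ steps and a total of $C(d+\log(k/\delta))/(w\epsilon^2)$ samples.*

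Both theorems are proved in Appendix B.

### 3.3 EM Below the Threshold

If $\sqrt{2L}\le\Delta\le(1-\beta)\Delta^*$ for a fixed $\beta>0$, then (2) gives $\Gamma\ge k^\beta$. The next result, proved in Appendix D, therefore shows that the leading constants in (3) cannot be lowered.

**Proposition 3.** *Fix $B\ge1$. Let $k\ge k_0(B)$, $k^{-B}\le w\le1/k$, $d\ge9L^3$ and $\Delta\ge\sqrt{2L}$. For some $G^*\in\mathcal M(\Delta,w)$, the Jacobian of population EM at $G^*$ has an eigenvalue at least $1-L^{C_B}/\Gamma$.*

## 4 Sample-Optimal Learning

The following pair of theorems is our main result. Recall $\Gamma$ from (2).

**Theorem 4 (upper bound).** *Suppose $\Delta\ge2\sqrt L+4\sqrt{\log L}$. There is an estimator that, for every $G^*\in\mathcal M(\Delta,w)$, achieves (1) with probability at least $1-\delta$ from*
$$n\le C\,\frac{\Gamma d}w\Big(\frac1{\epsilon^2}+\ell^8\Big)\,\ell^3\log\frac d{w\epsilon\delta}$$
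*samples.*

**Theorem 5 (lower bound).** *Under the assumptions of Proposition 3, any estimator that achieves (1) with probability $2/3$ for every $G^*\in\mathcal M(\Delta,w)$ needs*
$$n\ge L^{-C_B}\,\frac{\Gamma d}{w\epsilon^2}$$
*samples. This holds even if the weights are known and all variances equal one.*

Condition (3) implies the hypothesis of Theorem 4 and gives $\Gamma\le2$. Applying Theorem 4 at accuracy $c_0/\ell$ and then Theorem 2 removes the extra logarithms from the leading term.

**Corollary 6.** *Under (3), accuracy (1) is achieved with probability $1-\delta$, without an initializer, from*
$$C\,\frac{d+\log(k/\delta)}{w\epsilon^2}+C\,\frac dw\,\ell^{11}\log\frac d{w\delta}$$
*samples.*

We now state the lemmas behind Theorem 4. They and the theorem are proved in Appendix C. Theorem 5 is proved in Appendix D.

### 4.1 Disjoint Cells and Stability

Nearest-mean cells need separation about $\sqrt{8L}$ in order to capture every component. Better cells exist at about $2\sqrt L$.

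**Lemma 7.** *Fix $\eta\in(0,1/2)$ and $r\ge1$, and let $k$ be large in terms of them. Let $(\phi_j)$ be a $\Delta$-separated family of at most $k$ spherical Gaussians, with $\Delta\ge2\sqrt L+3\sqrt{\log L}$. Then there are Borel sets $A_j$ with $\phi_j(A_j)\ge1-\eta$ and*
$$\|x-y\|>r(\sigma_j+\sigma_l)\qquad\text{for all }x\in A_j,\ y\in A_l,\ j\ne l.$$

The gaps between the cells let us superimpose the cells of two different mixtures. Call a function *elementary* for Gaussians $\phi,\phi'$ if it has the form $\langle a,s\rangle\phi$, or is a scalar multiple of $\pi\phi-\pi'\phi'$ with $\pi,\pi'>0$. Multiples of $\phi$ are of the first form. By Lemma 11, there is a universal $\eta_0\le1/4$ such that
$$\int_E|v|\le\tfrac14\|v\|_1\quad\text{if $v$ is elementary and its Gaussians give $E$ mass at most }\eta_0.\tag{4}$$

**Lemma 8.** *Take two families, each of at most $k$ spherical Gaussians and each $(2\sqrt L+3\sqrt{\log L})$-separated. Their disjoint union can be partitioned into blocks, each a singleton or a pair with one member from each family, with the following properties. A Gaussian that occurs in both families is paired with its copy. If $v_\beta$ is elementary for the Gaussians of block $\beta$, then*
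$$\Big\|\sum_\beta v_\beta\Big\|_1\ge\frac12\sum_\beta\|v_\beta\|_1.\tag{5}$$

In particular, the $L^1$ distance between two such mixtures is at least half the sum of the distances between their matched components.

### 4.2 Sample-Optimal Algorithm for Theorem 4

A small first batch reduces the problem to a finite one, although the parameters are unbounded.

**Lemma 9.** *Let $\zeta\in(0,1/2)$. From $Cw^{-1}\log(k/\delta)$ samples one can build a finite set $\mathcal D$ of components with $\log|\mathcal D|\le Cd\log(d/(w\delta\zeta))$. With probability at least $1-\delta/3$, some mixture $G^\circ$ with components in $\mathcal D$ satisfies $D(G^*,G^\circ)\le\zeta$.*

Call two components *$\tau$-partners* if $\varrho(g,g')\le\tau$. For $t\ge0$ put
$$M_t=2^{-t},\qquad\epsilon_t=\epsilon\min\{1,(\Gamma M_t)^{-1/2}\}.$$
A set $\mathcal C$ of mixtures is *$t$-tight* if the following holds for all $G,G'\in\mathcal C$ and all $0\le i\le t$: the components of $G$ with no $\epsilon_i$-partner in $G'$ have total weight at most $M_i$. Every set is $0$-tight.

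Early rounds demand higher accuracy than later ones, but on fewer components. This is what allows a buried component to be distinguished from its background.

**Lemma 10.** *Let $2\sqrt L+3.5\sqrt{\log L}\le\Delta\le4\sqrt\ell$, $\epsilon\le\ell^{-4}$ and $M_t\ge w$. Let $\mathcal C\subset\mathcal M(\Delta,w)$ be nonempty and $t$-tight, with all components in a finite set $\mathcal D$. There is a family $\mathcal F$ of at most $(|\mathcal D|+1)^{12M_t/w}$ functions such that:*

1. *For all $f\in\mathcal F$ and $G\in\mathcal C$, $\|f\|_\infty\le C\ell$ and $\int f^2G\le C\ell^2\min\{1,\Gamma M_t\}$.*
2. *If $\mathcal C'\subset\mathcal C$ and $|\int f(G-G')|\le\epsilon_tM_t/16$ for all $G,G'\in\mathcal C'$ and $f\in\mathcal F$, then $\mathcal C'$ is $(t+1)$-tight.*

**Algorithm 1: Elimination by Halving.**

**Input:** a finite set $\mathcal D$ of components, parameters $\Delta,w,\epsilon$, and a batch size $m$.

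1. Let $\mathcal C_0$ consist of all members of $\mathcal M(\Delta,w)$ with components in $\mathcal D$.
2. For $t=0,1,\dots$, as long as $M_t\ge w$, take the family $\mathcal F_t$ that Lemma 10 gives for $\mathcal C_t$. Draw $m$ fresh samples, with empirical mean $\hat{\mathbb E}$, and set
$$\mathcal C_{t+1}=\Big\{G\in\mathcal C_t:\ \Big|\int fG-\hat{\mathbb E}f\Big|\le\frac{\epsilon_tM_t}{32}\ \text{ for all }f\in\mathcal F_t\Big\}.$$
3. Return any member of the last set. Report failure if some set is empty.

### 4.3 Discussion on the Range of Separation

The constant $2$ in Theorem 4 comes from Lemma 7. Formula (2) cannot describe all separations, since Regev and Vijayaraghavan (2017) prove a superpolynomial lower bound at $\Delta=o(\sqrt{\log k})$. We do not know the smallest constant at which it remains valid. We have not optimized $k_0$ or the logarithmic factors.

## 5 Conclusion

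Above separation $(2+o(1))\sqrt{\log k}$, the worst-case cost of missing labels is the factor $\Gamma$, up to logarithms. This factor becomes polynomial in $k$ below $\sqrt{2\log k}+\sqrt{2\log(1/w)}$, which is also where EM loses its fast local contraction. It remains to find the exponent below $2\sqrt{\log k}$, and to decide whether a polynomial-time algorithm can attain the sample complexity of Theorem 4.

## Appendix A. Useful Technical Lemmas

Let $Z$ be a standard Gaussian vector and $\Phi$ the standard normal distribution function. Besides the inequalities of Bernstein and Fano, we use four classical facts.

- **Hypercontractivity.** A polynomial $P$ of degree at most two satisfies $\|P(Z)\|_q\le(q-1)\|P(Z)\|_2$ for $q\ge2$.
- **Isoperimetry** (Borell, 1975). If $\mathbb P(Z\in K)\ge\Phi(x)$, then $\mathbb P(\operatorname{dist}(Z,K)\le\rho)\ge\Phi(x+\rho)$.
- **I-MMSE** (Guo et al., 2005). Let $V$ be finitely supported and independent of $Z$, and put $\mathrm{mmse}(t)=\mathbb E\|V-\mathbb E[V\mid\sqrt tV+Z]\|^2$. Then $\mathrm{mmse}$ is nonincreasing and $I(V;V+Z)=\frac12\int_0^1\mathrm{mmse}(t)\,dt$.
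- **Slepian's inequality.** Increasing the correlations of a centered Gaussian vector with unit variances makes its maximum stochastically smaller.

Write $\|\cdot\|_{q,\phi}$ for the norm of $L^q(\phi)$.

**Lemma 11.** *Let $g=\pi\phi$ have score vector $s$, let $g'=\pi'\phi'$, and put $D=D(g,g')$.*

*(a) For $q\ge1$, $\|a\|/9\le\|\langle a,s\rangle\|_{q,\phi}\le q\|a\|$. If $\|a\|\le1/(2e)$, then $\int e^{|\langle a,s\rangle|}\phi\le2$.*

*(b) If $D\le c$, then $g'=ge^\xi$ with $\xi=\langle a,s\rangle$ and $\|a\|\asymp D$. Moreover $\|e^\xi-1-\xi\|_{q,\phi}\le Cq^2D^2$ for $1\le q\le c/D$.*

*(c) $\varrho(g,g')\asymp1\wedge D$.*

*(d) Statement (4) holds for a universal $\eta_0\in(0,1/4]$.*

*Proof.* (a) The upper bound is hypercontractivity. The lower bound follows from $\|P\|_2^3\le\|P\|_1\|P\|_4^2\le9\|P\|_1\|P\|_2^2$. The exponential moment is at most $\sum_{m\ge0}(m\|a\|)^m/m!\le\sum_{m\ge0}(e\|a\|)^m\le2$.

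(b) Normalize so that $\pi=1$, $\mu=0$ and $\sigma=1$. Expanding $\log(g'/g)$ gives
$$a=\Big(\log\pi'+\tfrac d2(1-\sigma'^{-2})-d\log\sigma'-\tfrac{\|\mu'\|^2}{2\sigma'^2},\ \ \tfrac{\mu'}{\sigma'^2},\ \ \sqrt{\tfrac d2}\,(1-\sigma'^{-2})\Big).$$
The first coordinate is $\log\pi'+O(D^2)$, so $\|a\|\asymp D$. The last claim follows from $|e^\xi-1-\xi|\le\xi^2e^{|\xi|}$, Cauchy–Schwarz and (a).

(c) Let $H=\|\sqrt g-\sqrt{g'}\|_2$. Then $H^2=(\sqrt\pi-\sqrt{\pi'})^2+2\sqrt{\pi\pi'}(1-e^{-A})$, where
$$A=\frac d2\log\Big(1+\frac{(\sigma-\sigma')^2}{2\sigma\sigma'}\Big)+\frac{\|\mu-\mu'\|^2}{4(\sigma^2+\sigma'^2)}.$$
If $\pi'/\pi$ or $\sigma'/\sigma$ lies outside $[1/2,2]$, then $D\ge1/2$ and $H^2\asymp\pi\vee\pi'$. Otherwise $A\asymp(d(\sigma-\sigma')^2+\|\mu-\mu'\|^2)/\sigma^2$. In both cases $H^2\asymp(\pi\vee\pi')(1\wedge D)^2$. If $\phi(E),\phi'(E)\le\eta$, Cauchy–Schwarz gives
$$\int_E|g-g'|\le H\Big(2\int_E(g+g')\Big)^{1/2}\le C\sqrt\eta\,(\pi\vee\pi')(1\wedge D).\tag{6}$$
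Taking $E=\mathbb R^d$ gives the upper bound on $\varrho$. For $D$ below a small constant, (a) and (b) give $\|g-g'\|_1\ge\pi(\|a\|/9-CD^2)\ge c\pi D$. For larger $D$, use $\|g-g'\|_1\ge H^2$.

(d) For $v=g-g'$, combine (6) and (c). For $v=\langle a,s\rangle\phi$, we have $\int_E|v|\le\sqrt{\eta_0}\|a\|\le9\sqrt{\eta_0}\|v\|_1$. ∎

The next bound does not depend on the number of sets.

**Lemma 12.** *Let $E_1,\dots,E_m$ be Borel sets such that points of different sets are more than $2$ apart. Suppose $\langle z,u_l\rangle\ge t$ on $E_l$, for unit vectors $u_l$. Then $\mathbb P(Z\in\bigcup_lE_l)\le e^{1/2-t}$.*

*Proof.* The translates $E_l-u_l$ are disjoint, and
$$\mathbb P(Z\in E_l-u_l)=\mathbb E\big[e^{\langle Z,u_l\rangle-1/2}\mathbf 1_{E_l}(Z)\big]\ge e^{t-1/2}\,\mathbb P(Z\in E_l).$$
Sum over $l$. ∎

## Appendix B. Proofs for the Convergence of EM

### B.1 Proof of Theorem 1

Let $D=D(G^*,G)$, and let $s_j$ be the score vector of $g_j^*$. By Lemma 11(b), $g_j=g_j^*e^{\xi_j}$ with $\xi_j=\langle a_j,s_j\rangle$ and $\|a_j\|\le CD$. For small $c_0$, Lemma 11(a) gives $\int e^{\ell|\xi_j|}\phi_j^*\le2$.

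For $t\in[0,1]$ put $g_j^t=g_j^*e^{t\xi_j}$, $G^t=\sum_jg_j^t$ and $\gamma_j^t=g_j^t/G^t$. Hölder's inequality and Lemma 11(a) give, for $m\ge1$,
$$\int_Eg_j^t\le2\pi_j^*\,\phi_j^*(E)^{1-1/\ell},\qquad\int|\langle a,s_j\rangle|^mg_j^t\le2\pi_j^*(2m\|a\|)^m.\tag{7}$$
Since $G^*/G^t=\sum_j\gamma_j^t\,g_j^*/g_j^t$, Jensen's inequality gives
$$\int(G^*/G^t)^\ell G^t\le\sum_j\int g_j^*e^{-(\ell-1)t\xi_j}\le2.\tag{8}$$

**The M-step.** Fix $i$, and define $b=(b_0,b_1,b_2)\in\mathbb R\times\mathbb R^d\times\mathbb R$ by $\mathbb E[\gamma_is_i]=\pi_i^*(1+b_0,b_1,b_2)$. Then
$$\frac{\pi_i^+}{\pi_i^*}=1+b_0,\qquad\frac{\mu_i^+-\mu_i^*}{\sigma_i^*}=\frac{b_1}{1+b_0},\qquad\frac{{\sigma_i^+}^2}{{\sigma_i^*}^2}=1+\frac{\sqrt{2/d}\,b_2}{1+b_0}-\frac{\|b_1\|^2}{d(1+b_0)^2}.$$
Hence $D(g_i^*,g_i^+)\le C\|b\|$ whenever $\|b\|\le c$. It suffices to prove $\|b\|\le CD/\ell$.

**Overlaps.** For $j\ne i$ let $\omega_j=g_i^tg_j^t/G^t$, which is at most $\min\{g_i^t,g_j^t\}$. Let $u$ be the unit vector from $\mu_i^*$ toward $\mu_j^*$, and let
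$$E=\big\{x:\langle x-\mu_i^*,u\rangle\ge\sigma_i^*\sqrt{2\log(k\ell^3)}\big\}.$$
Then $\phi_i^*(E)\le1/(k\ell^3)$, and (3) gives $\phi_j^*(E^c)\le w/\ell^3$. Note that $x^{-1/\ell}\le e^3$ for $x\ge w^3$. So (7) yields
$$\int\omega_j\le\int_Eg_i^t+\int_{E^c}g_j^t\le Cm_j,\qquad\text{where }m_j=\frac{\pi_i^*(1/k+\pi_j^*)}{\ell^3}\ge w^3.$$

**Contraction.** We have $\mathbb E[\gamma_i^0s_i]=\pi_i^*(1,0,0)$ and $\partial_t\gamma_i^t=\sum_{j\ne i}\gamma_i^t\gamma_j^t(\xi_i-\xi_j)$. For a unit vector $a$, therefore,
$$\pi_i^*|\langle a,b\rangle|\le\int_0^1\sum_{j\ne i}\int\frac{G^*}{G^t}\,|\xi_i-\xi_j|\,|\langle a,s_i\rangle|\,\omega_j\,dx\,dt.$$
By (7) and (8), the first three factors have $L^\ell(\omega_j)$ norms at most $2$, $C\ell D$ and $C\ell$. Hölder's inequality bounds the inner integral by $C\ell^2D\,m_j^{1-3/\ell}\le C\ell^2D\,m_j$. Since $\sum_jm_j\le2\pi_i^*/\ell^3$, we get $\|b\|\le CD/\ell$. ∎

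### B.2 Proof of Theorem 2

Keep the notation above, and let $\ell'=\ell/(\ell-1)$. For a unit vector $a$ and an integer $m\ge2$, (7) and (8) give
$$\mathbb E|\gamma_i\langle a,s_i\rangle|^m\le\int\frac{G^*}G|\langle a,s_i\rangle|^mg_i\le2\Big(\int|\langle a,s_i\rangle|^{m\ell'}g_i\Big)^{1/\ell'}\le C\pi_i^*(4e)^mm!.$$
By Bernstein's inequality, the average of $\gamma_i\langle a,s_i\rangle$ over $n$ fresh samples is within $C(\sqrt{\pi_i^*x/n}+x/n)$ of its mean, with probability $1-2e^{-x}$.

Take a union bound over $i$ and over a $\frac12$-net of the unit sphere of $\mathbb R^{d+2}$. The M-step identities also hold for empirical averages. So if $nw\ge C(d+\log(k/\delta'))$, then with probability $1-\delta'$ the empirical update $\tilde G^+$ satisfies
$$D(G^*,\tilde G^+)\le\frac12D(G^*,G)+C\sqrt{\frac{d+\log(k/\delta')}{nw}}.$$

Let $D_t=(3/4)^tc_0/\ell$, and let $t_*$ be the first $t\ge0$ with $D_t\le\epsilon$. In step $t=1,\dots,t_*$, use failure probability $\delta_t=2^{t-t_*-1}\delta$ and batch size $C(d+\log(k/\delta_t))/(wD_t^2)$. By induction, the error after step $t$ is at most $D_t$. The failure probabilities sum to less than $\delta$, and the batch sizes sum to at most $C(d+\log(k/\delta))/(w\epsilon^2)$. ∎

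## Appendix C. Proofs for the Upper Bound

Throughout, $u_{jl}$ is the unit vector pointing from the mean of Gaussian $j$ toward that of Gaussian $l$.

### C.1 Proof of Lemma 7

**Step 1: unit variances.** Suppose all variances equal one and the separation is $\Delta'\ge\Delta_0:=2\sqrt{L+1}$. Shrink the means to $\nu_j=(\Delta_0/\Delta')\mu_j$, and let $\varphi_j$ be the density of $\mathcal N(\nu_j,I_d)$. For $\lambda\ge0$ define $\Psi(\lambda)=\int\max_j\lambda_j\varphi_j$.

Let $\lambda$ be a probability vector. Draw $J\sim\lambda$, put $Y=\nu_J+Z$, and draw $J'$ from the posterior of $J$ given $Y$, conditionally independently of $J$. By the I-MMSE relation,
$$L\ge I(J;Y)\ge\tfrac12\mathrm{mmse}(1)=\tfrac14\mathbb E\|\nu_J-\nu_{J'}\|^2\ge(L+1)\,\mathbb P(J\ne J').$$
Since $\Psi(\lambda)$ is the best probability of guessing $J$ from $Y$, we get $\Psi(\lambda)\ge1/(L+1)$.

Now let $\lambda$ minimize $\Psi$ over probability vectors, and put
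$$K_j=\{x:\lambda_j\varphi_j(x)\ge\lambda_l\varphi_l(x)\text{ for all }l\}.$$
Homogeneity and minimality give $\Psi(\lambda+te_j)\ge(1+t)\Psi(\lambda)$ for $t\ge0$. By dominated convergence, the right derivative of the left side at $t=0$ is $\varphi_j(K_j)$. Hence
$$\varphi_j(K_j)\ge1/(L+1)\qquad\text{for every }j.$$
In particular every $\lambda_j$ is positive. The $K_j$ are convex polyhedra, and $\langle y-x,u_{jl}\rangle\ge0$ for $x\in K_j$ and $y\in K_l$.

The translates $K_j+\mu_j-\nu_j$ are therefore at mutual distance at least $\Delta'-\Delta_0$. Let $A_j^0$ be the closed neighborhood of the $j$th translate with radius
$$\rho=\sqrt{2\log(L+1)}+\sqrt{2\log(3/\eta)}.$$
These sets are at mutual distance at least $\Delta'-\Delta_0-2\rho$. By isoperimetry, $\mathcal N(\mu_j,I_d)$ gives $A_j^0$ mass at least $1-\eta/3$. A closed convex set of mass above $1/2$ contains the mean. So the same mass bound holds for $\mathcal N(\mu_j,\sigma^2I_d)$ whenever $\sigma\le1$.

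**Step 2: binning the variances.** Let $b=1+L^{-1/2}$, and let bin $i$ consist of the $j$ with $b^{i-1}<\sigma_j\le b^i$. Apply Step 1 to each bin, in units of $b^i$, with $\Delta'=\Delta/b$. For large $k$,
$$\Delta/b-\Delta_0-2\rho\ge3\sqrt{\log L}-4-2\rho>8r+6,$$
because $3>2\sqrt2$. We obtain sets $A_j^0$ with $\phi_j(A_j^0)\ge1-\eta/3$. Within bin $i$ they are more than $(8r+6)b^i$ apart.

**Step 3: different bins.** Call $j,l$ *remote* if $\sigma_l/\sigma_j\notin[1/3,3]$. Call them *adjacent* if they lie in different bins and are not remote. Put $a=\sqrt{2\log(3k/\eta)}$. Obtain $A_j$ from $A_j^0$ by deleting the following sets:

- for each remote $l$, the half-space $\{x:\langle x-\mu_j,u_{jl}\rangle\ge a\sigma_j\}$;
- for each adjacent $l$, the set $E_{jl}=\{x:\operatorname{dist}(x,A_l^0)\le4r\sigma_l,\ \langle x-\mu_j,u_{jl}\rangle\ge\Delta\sigma_j/4\}$.

The half-spaces have total $\phi_j$-mass at most $\eta/3$. For $l$ in a fixed bin $i$, the sets $E_{jl}$ are more than $6b^i\ge2\sigma_j$ apart. By Lemma 12, their union has $\phi_j$-mass at most $e^{1/2-\Delta/4}$. Only $O(\sqrt L)$ bins contain an index adjacent to $j$, and $\sqrt L\,e^{-\Delta/4}\to0$. Hence $\phi_j(A_j)\ge1-\eta$ for large $k$.

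It remains to check distances between different bins. Let $x\in A_j$ and $y\in A_l$. If $j,l$ are remote, then $\sigma_j\vee\sigma_l\ge\frac34(\sigma_j+\sigma_l)$. Projecting on $u_{jl}$ gives
$$\|x-y\|\ge(\tfrac34\Delta-a)(\sigma_j+\sigma_l)>r(\sigma_j+\sigma_l)$$
for large $k$, because $\frac32>\sqrt2$.

If $j,l$ are adjacent, suppose that $\|x-y\|\le r(\sigma_j+\sigma_l)$. The right side is at most $4r(\sigma_j\wedge\sigma_l)$. Since $x\notin E_{jl}$ and $y\notin E_{lj}$, each point fails the half-space condition in the definition of its set. Projecting on $u_{jl}$ gives $\|x-y\|\ge\frac\Delta4(\sigma_j+\sigma_l)$, a contradiction for large $k$. ∎

### C.2 Proof of Lemma 8

Set $\eta=\eta_0/6$, $t=\sqrt{2\log(2/\eta)}$, $r=t/\eta$ and $r_0=1+2\log(1/\eta)$. These are universal constants. Apply Lemma 7 to the two families $(\phi_j)$ and $(\phi_l')$. Intersect each cell with the slab in which the first coordinate is within $t$ standard deviations of its mean. The resulting cells $A_j$ and $A_l'$ have mass at least $1-2\eta$ under their own Gaussians.

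**The blocks.** Call $\phi_j$ and $\phi_l'$ *comparable* if $\sigma_j/\sigma_l'\in[1/r,r]$. Pair them if they are comparable and $\|\mu_j-\mu_l'\|\le r_0(\sigma_j\vee\sigma_l')$. If $j$ were paired with both $l$ and $m$, then $\|\mu_l'-\mu_m'\|\le2rr_0(\sigma_l'\vee\sigma_m')$. This contradicts the separation for large $k$. By symmetry, the pairs form a matching. The unpaired Gaussians form singleton blocks.

**Disjoint sets.** Whenever $j$ and $l$ are not paired with each other, award each point of $A_j\cap A_l'$ to one of them. If they are comparable, it goes to the one with the nearer mean, with ties going to $j$. Otherwise it goes to the one with the smaller variance. Delete from each cell the points awarded to another Gaussian. We bound the loss of $\phi_j$; the other family is symmetric.

A point lost to a comparable $l$ lies in $A_l'$ and satisfies $\langle x-\mu_j,u_{jl}\rangle\ge r_0\sigma_j/2$. The cells of comparable indices are more than $2\sigma_j$ apart. By Lemma 12, this loss is at most $e^{1/2-r_0/2}=\eta$.

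The other lost points lie in cells $A_l'$ with $\sigma_l'<\sigma_j/r$. Fix a line parallel to the first axis. The conditional density $f$ of $\phi_j$ on this line satisfies $\int|f'|\le1/\sigma_j$. For each such cell that meets the line, let $I_l$ be an interval of length $2r\sigma_l'<2\sigma_j$ centered at a point of the intersection. The intervals $I_l$ are disjoint by Lemma 7. Because of the slab, the intersection lies in $I_l$ and has length at most $2t\sigma_l'=\eta|I_l|$. The conditional loss is therefore at most
$$\eta\sum_l|I_l|\sup_{I_l}f\le\eta\sum_l\Big(\int_{I_l}f+2\sigma_j\int_{I_l}|f'|\Big)\le3\eta.$$

Let $W_\beta$ be the union of the remaining cells of block $\beta$. These sets are disjoint, and each Gaussian gives the set of its own block mass at least $1-6\eta=1-\eta_0$. Since this exceeds $1/2$, two copies of one Gaussian lie in the same block. Finally, (4) gives
$$\Big\|\sum_\beta v_\beta\Big\|_1\ge\sum_\beta\Big(\int_{W_\beta}|v_\beta|-\int_{W_\beta^c}|v_\beta|\Big)\ge\frac12\sum_\beta\|v_\beta\|_1.\qquad∎$$

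### C.3 Proof of Lemma 9

Let $Q=Cdk/\delta$. With probability at least $1-\delta/6$, every component supplies at least two samples. Let $X,X'$ be the first two from $\mathcal N(\mu,\sigma^2I_d)$, and put $R=\|X-X'\|$. By Markov's inequality and the bounded density of one coordinate of $X-X'$,
$$\|X-\mu\|\le Q\sigma\qquad\text{and}\qquad\sigma/Q\le R\le Q\sigma,$$
except with probability $\delta/(6k)$. On this event, $\sigma\in[R/Q,QR]$ and $\|\mu-X\|\le Q^2R$.

For every ordered pair $(X,X')$ of distinct samples, put into $\mathcal D$ all components with:

- mean in a $(\zeta R/Q)$-net of the ball of radius $Q^2R$ about $X$;
- standard deviation in a $\zeta R/(Q\sqrt d)$-net of $[R/Q,QR]$;
- weight a multiple of $1/\lceil1/(\zeta w)\rceil$ in $(0,1]$.

The net of means can be taken to have at most $(3Q^3/\zeta)^d$ points, which gives the bound on $|\mathcal D|$. To obtain $G^\circ$, round each mean and standard deviation to its net, and round the weights up or down so that they still sum to one. ∎

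### C.4 Proof of Lemma 10

Write $M=M_t$ and $p=\min\{1,\Gamma M\}$, so that $p\ge w$. In this proof "partner" means $\epsilon_t$-partner. By Lemma 11(c), partners are at $D$-distance at most $C\epsilon$, so their weights agree within a factor of two. By separation, two components of one mixture that are joined by a chain of at most three partnerships are equal. In particular, a component has at most one partner in a given mixture.

Fix a reference $G^0\in\mathcal C$. Call an ordered pair $(G,G')$ in $\mathcal C$ *violating* if the components of $G$ with no $\epsilon_{t+1}$-partner in $G'$ have total weight greater than $M/2$. For each violating pair we construct a function $f$ that satisfies property 1 and
$$\int f(G-G')>\epsilon_tM/16.\tag{9}$$
The family $\mathcal F$ of these functions then has property 2.

**Step 1: settled and disputed components.** Consider the triples of mutual partners with one component from each of $G^0$, $G$ and $G'$. They are disjoint. Write them as $(g_j^0,g_j,g_j')$ for $j\in T$. Let $S^0$, $S$ and $S'$ be the remaining components of the three mixtures.

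Each of these three sets has weight at most $4M$. By symmetry it suffices to consider $S^0$. Components with no partner in $G$, or none in $G'$, contribute at most $2M$. Any other member of $S^0$ has partners $g$ and $g'$ that are not partners of each other. Then $g$ has no partner in $G'$ at all, since such a partner would be joined to $g'$ by a chain of length three. These $g$ have total weight at most $M$, so their partners in $S^0$ have weight at most $2M$.

Each of $S^0,S,S'$ thus has at most $4M/w$ members. The function $f$ will depend only on $(S^0,S,S')$, which gives the bound on $|\mathcal F|$.

**Step 2: isolating the disputed components.** For $h\in S\cup S'$ and $j\in T$, the separation of $G$ or $G'$ gives
$$\|\mu_h-\mu_j^0\|\ge(1-C\epsilon)\,\Delta\,(\sigma_h\vee\sigma_j^0).\tag{10}$$
With $u_{hj}$ pointing from $\mu_h$ toward $\mu_j^0$, define
$$B_h=\big\{x:\langle x-\mu_h,u_{hj}\rangle\le\sigma_h\sqrt{2L}\ \text{ for all }j\in T\big\},\qquad U=\bigcup_{h\in S\cup S'}B_h.$$
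Then
$$\phi_h(U^c)\le k\,\Phi(-\sqrt{2L})\le L^{-1/2}\le\eta_0.\tag{11}$$

Let $\tilde\phi$ be the Gaussian of $g_j^0$ or of any partner of $g_j^0$, where $j\in T$. By (10), its mean lies at least $\Delta-\sqrt{2L}-C\epsilon\Delta$ of its standard deviations outside the $j$th half-space defining $B_h$. Hence $\tilde\phi(B_h)\le\kappa e^{C\epsilon\Delta^2}\le2\kappa$, and
$$\tilde\phi(U)\le\min\{1,16\kappa M/w\}\le16p.\tag{12}$$

Now take any $G''\in\mathcal C$. Its components with no partner in $G^0$ have weight at most $M$. Those with a partner in $S^0$ have weight at most $8M$. All the others satisfy (12). Therefore
$$\int_UG''\le\min\{1,\,9M+16\kappa M/w\}\le16p.\tag{13}$$

**Step 3: a preliminary test.** By (10), Lemma 8 applies to the families $S\cup\{g_j^0\}_{j\in T}$ and $S'\cup\{g_j^0\}_{j\in T}$. Each $g_j^0$ is paired with its copy, so the other blocks partition the disjoint union of $S$ and $S'$. Grouping terms by these blocks, write
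$$v=\sum_{g\in S}g-\sum_{g'\in S'}g'=\sum_\beta v_\beta,\qquad V=\sum_\beta\|v_\beta\|_1.$$

A component of $G$ with no $\epsilon_{t+1}$-partner in $G'$ lies in $S$, because $\epsilon_{t+1}\ge\epsilon_t$. If its weight is $\pi$, its block has $\|v_\beta\|_1\ge\epsilon_t\pi$. Since the pair is violating, $V>\epsilon_tM/2$.

Let $\psi=\operatorname{sign}(v)\mathbf 1_U$. By (5), (4) and (11),
$$\int\psi v=\|v\|_1-\int_{U^c}|v|\ge\frac V2-\frac V4>\frac{\epsilon_tM}8.\tag{14}$$

**Step 4: orthogonalization.** Let $s_j$ be the score vector of $g_j^0$. Consider the functions
$$F=\lambda v+\sum_{j\in T}\langle a_j,s_j\rangle\phi_j^0,\qquad\lambda\in\mathbb R,\ a_j\in\mathbb R^{d+2}.$$
By (5) and Lemma 11(a), $\|F\|_1\ge\frac1{18}\sum_j\|a_j\|$. By Hölder's inequality, (12) and $p^{-1/\ell}\le e$,
$$\Big|\int\psi\,\langle a_j,s_j\rangle\phi_j^0\Big|\le(16p)^{1-1/\ell}\,\ell\,\|a_j\|\le C\ell p\,\|a_j\|.$$
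So $F\mapsto\sum_j\int\psi\langle a_j,s_j\rangle\phi_j^0$ is a well-defined linear functional of norm at most $C\ell p$ on a subspace of $L^1$. By the Hahn–Banach theorem, it is represented by a function $\chi$ with $\|\chi\|_\infty\le C\ell p$.

Put $f=\psi-\chi$. Then
$$\int fv=\int\psi v,\qquad\int fs_j\phi_j^0=0\quad\text{for all }j\in T.\tag{15}$$
Property 1 follows from (13) and the bound on $\chi$.

**Step 5: the settled components contribute little.** For $j\in T$, write $g_j=g_j^0e^{\xi}$ as in Lemma 11(b). By (15), $\int fg_j=\pi_j^0\int f(e^\xi-1-\xi)\phi_j^0$. Apply Lemma 11(b) with $q=\ell$ to the part involving $\psi$, and with $q=1$ to the part involving $\chi$. This gives
$$\Big|\int fg_j\Big|\le C\ell^2p\,\pi_j^0\,\varrho(g_j^0,g_j)^2.$$

By tightness and uniqueness of partners, the $g_j^0$ with $\varrho(g_j^0,g_j)>\epsilon_{i-1}$ have total weight at most $M_{i-1}$, for $1\le i\le t$. Also $M_i\epsilon_i^2\le\epsilon^2/\Gamma$ for every $i$, and $t\le2\ell$. Hence
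$$\sum_{j\in T}\pi_j^0\,\varrho(g_j^0,g_j)^2\le\epsilon_0^2+\sum_{i=1}^tM_{i-1}\epsilon_i^2\le\frac{C\ell\epsilon^2}\Gamma.$$
The same bounds hold for the $g_j'$. Finally,
$$\epsilon_tM=\frac\epsilon\Gamma\min\{\Gamma M,\sqrt{\Gamma M}\}\ge\frac{\epsilon p}\Gamma.$$
Since $\epsilon\le\ell^{-4}$, we conclude that
$$\sum_{j\in T}\Big|\int f(g_j-g_j')\Big|\le C\ell^3\epsilon\cdot\frac{\epsilon p}\Gamma\le\frac{\epsilon_tM}{16}.$$
As $G-G'=v+\sum_{j\in T}(g_j-g_j')$, this bound together with (14) and (15) proves (9). ∎

### C.5 Proof of Theorem 4

**The truth lies in $\mathcal C_0$.** First suppose that $\Delta$ and $\epsilon$ satisfy the hypotheses of Lemma 10, and that the samples come from some $G^\circ\in\mathcal C_0$. By induction, every $\mathcal C_t$ is $t$-tight.

Condition on the rounds before round $t$, and assume $G^\circ\in\mathcal C_t$. Put $p=\min\{1,\Gamma M_t\}$. Then $\epsilon_tM_t\le p$ and $(\epsilon_tM_t)^2/p=\epsilon^2M_t/\Gamma$. By Bernstein's inequality and property 1, round $t$ eliminates $G^\circ$ with probability at most
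$$2(|\mathcal D|+1)^{12M_t/w}\exp\Big(-\frac{c\,m\,\epsilon^2M_t}{\ell^2\,\Gamma}\Big).$$
Both exponents are proportional to $M_t$, and $M_t\ge w$. There are at most $2\ell$ rounds. So with
$$m=\frac{C\ell^2\,\Gamma}{w\epsilon^2}\log\frac{\ell\,|\mathcal D|}\delta,$$
the mixture $G^\circ$ survives all rounds with probability at least $1-\delta/3$.

The final set is $t$-tight for a $t$ with $M_t<w$. Thus every component of $G^\circ$ has an $\epsilon$-partner in the output $\hat G$. These partners are distinct, so $D(G^\circ,\hat G)\le C\epsilon$.

**The general case.** We may assume $\Delta\le4\sqrt\ell$. Indeed, lowering a larger $\Delta$ to this value preserves the hypothesis and leaves $\Gamma\le2$. Put
$$\epsilon'=c\min\{\epsilon,\ell^{-4}\},\qquad\zeta=(w\epsilon'\delta/d)^3,$$
and build $\mathcal D$ by Lemma 9. On the event of that lemma,
$$G^\circ\in\mathcal M\big((1-C\zeta)\Delta,\ w/2\big),\qquad\|G^*-G^\circ\|_1\le C\zeta.$$

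Run Algorithm 1 with parameters $(1-C\zeta)\Delta$, $w/2$ and $\epsilon'$. They satisfy the hypotheses of Lemma 10, and they change $\ell$ and $\Gamma$ by constant factors. The total number of samples is
$$n\le\frac{C\ell^3\,\Gamma d}{w\epsilon'^2}\log\frac d{w\epsilon'\delta},$$
which is within the stated bound.

Since $\Gamma\le2/w$, our choice of $\zeta$ gives $Cn\zeta\le\delta/3$. So the samples used by Algorithm 1 can be coupled to agree with samples from $G^\circ$, except with probability $\delta/3$. With probability at least $1-\delta$, therefore, $D(G^*,\hat G)\le C(\zeta+\epsilon')\le\epsilon$. ∎

## Appendix D. Proofs for the Lower Bounds

### D.1 A Buried Component

Let $d_1=\lfloor d/2\rfloor\ge4L^3$ and $d_2=d-d_1$. By Hoeffding's inequality, two independent normalized sign vectors in $\mathbb R^{d_1}$ have inner product above $1/L$ with probability at most $e^{-d_1/(2L^2)}\le k^{-2}$. So there are unit vectors $u_2,\dots,u_k\in\mathbb R^{d_1}$ with all pairwise inner products at most $1/L$.

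Let $\varphi$ denote the standard Gaussian density in the dimension of its argument. For $\theta\in\mathbb R^{d_2}$ define
$$G_\theta(x,y)=w\,\varphi(x)\varphi(y-\theta)+(1-w)H(x)\varphi(y),\qquad H(x)=\frac1{k-1}\sum_{j=2}^k\varphi(x-\Delta u_j).$$
Every $G_\theta$ lies in $\mathcal M(\Delta,w)$. Let
$$J=\int\frac{w\,\varphi(x)^2}{w\,\varphi(x)+(1-w)H(x)}\,dx.$$
Under $G_0$, this is the average posterior probability that the central component receives on its own samples.

**Lemma 13.** *Under the assumptions of Proposition 3, $J\le L^{C_B}/\Gamma$.*

*Proof.* Since $J\le1$, we may assume $\kappa>w$. Then $\Gamma\le2\kappa/w$ and $\Delta\le(1+\sqrt B)\sqrt{2L}$. Let $Y=\max_j\langle u_j,Z\rangle$. Keeping only the largest term of $H$ gives
$$J\le2wk\,e^{\Delta^2/2}\,\mathbb Ee^{-\Delta Y}.$$

Let $Z_1,\dots,Z_k$ be independent standard normal variables, and put $Y'=\max_{j\ge2}Z_j$. By Slepian's inequality, $Y$ stochastically dominates $Z_1/\sqrt L+\sqrt{1-1/L}\,Y'$. With $\Delta'=\Delta\sqrt{1-1/L}$, it follows that
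$$\mathbb Ee^{-\Delta Y}\le e^{\Delta^2/(2L)}\,\mathbb Ee^{-\Delta'Y'}.$$

Put $y_0=\sqrt{2L-6\log L}$. For large $k$ we have $(k-1)\Phi(-y_0)\ge L^2$, so $\mathbb P(Y'\le y_0)\le e^{-L^2}$. On that event use $Y'\ge Z_2$ and Cauchy–Schwarz. This gives
$$\mathbb Ee^{-\Delta'Y'}\le e^{-\Delta'y_0}+e^{\Delta^2-L^2/2}\le L^{C_B}e^{-\Delta\sqrt{2L}}.$$
Since $k\,e^{\Delta^2/2-\Delta\sqrt{2L}}=1/\kappa$, we obtain $J\le L^{C_B}w/\kappa$. The lemma follows after enlarging $C_B$. ∎

### D.2 Proof of Theorem 5

The product structure gives
$$\mathrm{KL}(G_\theta\|G_0)\le\chi^2(G_\theta\|G_0)=wJ\,\big(e^{\|\theta\|^2}-1\big).$$
Choose at least $2^{d_2}$ points $\theta$ of norm at most $6\epsilon$ and at mutual distance at least $3\epsilon$. For each of them, the divergence above is at most $CwJ\epsilon^2$.

An estimate satisfying (1) identifies $\theta$. Indeed, exactly one estimated mean has its first $d_1$ coordinates within $\epsilon$ of the origin, and its other coordinates are within $\epsilon$ of $\theta$. Fano's inequality yields
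$$\frac23\le\frac{CnwJ\epsilon^2+\log2}{d_2\log2}.$$
Hence $n\ge cd/(wJ\epsilon^2)$, and Lemma 13 completes the proof. ∎

### D.3 Proof of Proposition 3

Take $G^*=G_0$. Perturb the $y_1$-coordinate of the $j$th mean by $t_j$, for $j=1,\dots,k$, where index $1$ is the central component. At the truth, the $\gamma_j$ depend only on $x$. The first-order change in $\gamma_i$ is $y_1\gamma_i\,(t_i-\sum_j\gamma_jt_j)$.

This change is odd in $y_1$, so to first order it affects only the $y_1$-coordinates of the updated means. The Jacobian acts on this invariant subspace as $I-K$, where $K_{ij}=\mathbb E[\gamma_i\gamma_j]/\pi_i^*$.

The matrix $K$ is self-adjoint for the inner product weighted by $\pi^*$. Its least eigenvalue is therefore at most $K_{11}=J$. So the Jacobian has an eigenvalue at least $1-J$, which is at least $1-L^{C_B}/\Gamma$ by Lemma 13. ∎
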